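# Reversed Phase Transitions of the Price of Anarchy under Non-Proportional Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonatomic routing game, the price of anarchy typically has a kink wherever the set of shortest paths expands or contracts. For proportional demand and costs with positive derivative, Cominetti, Dose and Scarsini proved that the slope on the side of the smaller set is at least the slope on the other side. They also gave one example in which a non-proportional demand reverses this inequality.

We consider positive, nondecreasing $C^1$ demands and strictly increasing $C^1$ costs with $x\,c(x)$ convex. We determine all pairs of a network and a demand for which no choice of costs produces a reversal. For every other pair we construct a reversal, with affine costs or with BPR costs of any given degree. In particular, on a 2-connected two-way network with all paths allowed and at least three distinct origin-destination pairs, every departure from proportional growth produces a reversal for suitable costs.

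Reversals are nevertheless of second order. If the relative growth rates of the demands lie in $[m,M]$ and the costs have elasticity at most $d\ge1$, then the logarithmic derivative of the price of anarchy jumps in the wrong direction by at most $d(M-m)^2/(8(M+m))$. This bound is best possible.

## 1. Introduction

Traffic on a congested network is commonly modeled as a nonatomic routing game. Each edge has a travel time that increases with its load, and each origin-destination (OD) pair has a demand. At a Wardrop equilibrium all traffic uses shortest paths. The price of anarchy (PoA) compares the total travel time at equilibrium with the least possible one.

Demands grow over the years, and rarely at the same pace for all OD pairs. As they grow, the set of shortest paths changes at certain *breakpoints*, where the graph of the PoA typically has a kink. O'Hare et al. (2016) conjectured that the direction of the kink can be read from the paths alone: the slope drops when the set expands and rises when it contracts. Cominetti et al. (2023) proved this, with weak inequalities, for proportional demand and costs with positive derivative. On a three-edge network of Fisk (1979) they also found a non-proportional demand for which the slope rises at an expansion. We call a breakpoint *reversed* if its kink points the wrong way.

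These results leave a wide gap. The rule might survive on large classes of networks, or for demands close to proportional. Where it fails, it might fail by a large amount. This paper settles these questions for the weak form of the rule.

### 1.1. Our results

Throughout, demands are positive, nondecreasing and $C^1$, and costs are strictly increasing and $C^1$ with $x\,c(x)$ convex. Fix a network and the paths allowed to each OD pair. Call a demand *safe* at a given time if no choice of costs makes that time a reversed breakpoint.

Our main result, Theorem 4.2, characterizes safety. Give the edges generic positive lengths and send every OD pair along its shortest path. The demand is safe if and only if the relative growth rate of the load on each edge, whenever the edge is used, does not depend on the lengths. In that case the game splits into independent games, in each of which all these loads grow at one rate. In every other case we construct a reversal with costs $a_e+b_ex^d$, for any prescribed $d\geq1$. So proportional growth on independent parts of the network is the only mechanism that guarantees the rule.

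When all paths are allowed, the criterion can be read from the graph (Theorem 4.4). On a 2-connected two-way network with at least three distinct OD pairs, only proportional growth is safe (Corollary 4.5). Thus the proportionality hypothesis of Cominetti et al. cannot be relaxed on any one of these networks.

The inequality does survive in approximate form. Theorem 4.9 gives the exact supremum of the size of a reversal in terms of the elasticity of the costs and the range of the growth rates. It is quadratic in the spread of the rates.

### 1.2. Related work

The equilibrium concept is due to Wardrop (1952), and the PoA to Koutsoupias and Papadimitriou (1999). Its dependence on the demand was examined numerically by Youn et al. (2008) and O'Hare et al. (2016). For one OD pair and affine costs, breakpoints were analyzed by Cominetti et al. (2024) and by Verbree and Cherukuri (2023). Wang et al. (2026) describe where the PoA fails to be differentiable in the full space of demand vectors. Our subject is the direction and size of the kinks.

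The closest work is Cominetti et al. (2023). We take from it the model and the idea of comparing one-sided derivatives through nested quadratic programs. Lemma 3.1 is a bilinear version of that idea. Directional differentiability of equilibrium costs without positive cost derivatives goes back to Josefsson and Patriksson (2007).

Structures on which a property holds for all costs have mostly been studied for Braess's paradox (Milchtaich, 2006; Chen et al., 2016; Fujishige et al., 2017; Chen et al., 2026). Like Chen et al. (2026), we test the property on the sets of paths that are shortest for some positive lengths. The condition in the last sentence of Theorem 4.4 resembles the condition on shared blocks in Chen et al. (2016). However, neither property implies the other. With one OD pair there are no reversals, even on Braess's network. Parallel links with restricted access are immune to Braess's paradox but can have reversals.

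The estimate behind Theorem 4.9 is a variant of the reverse Cauchy–Schwarz inequality of Mond and Shisha (1970).

### 1.3. Organization of the paper

Section 2 sets up the model, and Section 3 computes the kink at a breakpoint. Section 4 states the results, gives examples, and proves the sharp bound. Section 5 proves the main theorem. Appendix A contains the remaining proofs, and Appendix B lists the symbols.

## 2. Routing games with growing demand

A *routing structure* consists of a finite directed multigraph with edge set $\mathcal E$ and a finite set $\mathcal H$ of OD pairs. Each $h\in\mathcal H$ has an origin, a different destination, and a nonempty set $\mathcal P^h$ of simple paths between them. The structure is *unconstrained* if each $\mathcal P^h$ contains all such paths. A path allowed to several OD pairs is counted once for each.

We identify a path with its edge set and with its incidence vector in $\mathbb R^{\mathcal E}$. Note that no path of $\mathcal P^h$ contains another one.

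A cost function $c_e\colon[0,\infty)\to[0,\infty)$ is *admissible* if it is $C^1$ and strictly increasing and $x\,c_e(x)$ is convex. This includes the BPR costs $a_e+b_ex^d$ with $a_e\ge0$, $b_e>0$ and $d\ge1$.

A *demand function* is a componentwise nondecreasing $C^1$ map $\mu$ from an open interval to $(0,\infty)^{\mathcal H}$. For a fixed point $\bar t$ of the interval we write
$$\bar\mu=\mu(\bar t),\qquad \dot\mu=\mu'(\bar t).$$
The *growth rate* of $h$ is $\dot\mu_h/\bar\mu_h$.

### 2.1. Equilibria, price of anarchy and breakpoints

A feasible flow $f\geq0$ divides each demand $\mu_h$ among the paths of $\mathcal P^h$. It induces the load vector $x=\sum_p f_p\,p$ and the social cost $\sum_e x_ec_e(x_e)$. It is an *equilibrium* if every OD pair uses only paths that are shortest for the lengths $c_e(x_e)$. The least path cost of $h$ at equilibrium is denoted $\lambda_h$. The set of all shortest paths of all OD pairs is the *active regime*.

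The equilibrium social cost is $\mathsf{SC}^*(\mu)=\langle\mu,\lambda\rangle$. The minimum social cost is $\widetilde{\mathsf{SC}}(\mu)$, and $\mathsf{PoA}=\mathsf{SC}^*/\widetilde{\mathsf{SC}}$. We use two known facts about admissible costs (Hall, 1978; Cominetti et al., 2023, Section 2.1 and Lemmas 3.3 and 3.4):

- Equilibria exist, and $x$ and $\lambda$ are unique and continuous in $\mu$.
- The function $\widetilde{\mathsf{SC}}$ is $C^1$.

We write $x(t)$ and $\lambda(t)$ for the equilibrium values at $\mu(t)$.

**Definition 2.1.** Suppose that the active regime equals $\mathcal R^-$ on some interval $[\bar t-\varepsilon,\bar t)$ and $\mathcal R^+$ on $(\bar t,\bar t+\varepsilon]$. Then $\bar t$ is an *expansion* if $\mathcal R^-\subsetneq\mathcal R^+$, and a *contraction* if $\mathcal R^-\supsetneq\mathcal R^+$. In both cases it is a *nested breakpoint*.

**Definition 2.2.** The *jump* $J$ at a nested breakpoint is the one-sided derivative of $\ln\mathsf{PoA}(\mu(t))$ on the side of the larger regime, minus the one on the side of the smaller regime. The breakpoint is *reversed* if $J>0$. A demand function is *safe at* $\bar t$ if no admissible costs make $\bar t$ a reversed breakpoint.

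The one-sided derivatives exist by Lemma 3.1 below. In this notation, O'Hare et al. conjectured $J<0$. For $\mu(t)=t\,r$, Cominetti et al. (2023, Theorem 4.4) proved $J\le0$ for costs with positive derivative, and $J<0$ for affine costs.

## 3. One-sided derivatives of the PoA

Let $\mathcal R$ be a set of paths meeting every $\mathcal P^h$. Let $Z_{\mathcal R}$ be the span of the differences of two paths of $\mathcal R$ that belong to the same OD pair. For $\eta\in\mathbb R^{\mathcal H}$, the loads of the signed flows of demand $\eta$ supported on $\mathcal R$ form the affine space
$$\mathcal X^{\mathcal R}_\eta=\sum_h\eta_h\,p^h+Z_{\mathcal R},$$
where the paths $p^h\in\mathcal R\cap\mathcal P^h$ are arbitrary.

Given $k\in[0,\infty)^{\mathcal E}$, put $K=\operatorname{diag}(\sqrt{k_e})$ and let $\Pi_{\mathcal R}$ be the orthogonal projection onto $(KZ_{\mathcal R})^\perp$. Define
$$Q_{\mathcal R}(\xi,\eta;k)=\langle\Pi_{\mathcal R}Ky,\ \Pi_{\mathcal R}Kz\rangle,\qquad y\in\mathcal X^{\mathcal R}_\xi,\quad z\in\mathcal X^{\mathcal R}_\eta .$$
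This does not depend on the choice of $y$ and $z$. It is a positive semidefinite bilinear form in $(\xi,\eta)$, and
$$Q_{\mathcal R}(\eta,\eta;k)=\min_{z\in\mathcal X^{\mathcal R}_\eta}\ \sum_e k_ez_e^2. \tag{3.1}$$

The form is continuous in $k$, even where some $k_e$ vanish. Indeed, (3.1) is an infimum of linear functions of $k$, so it is upper semicontinuous. It is lower semicontinuous because, for each $\varepsilon>0$, every $k'\ge0$ close enough to $k$ satisfies $k'\ge(1-\varepsilon)k$. Polarization gives the claim.

**Lemma 3.1.** *Let the costs be admissible, and let $\bar t$ be a nested breakpoint with regimes $\mathcal R\subsetneq\mathcal R'$. Put $k_e=c_e'(x_e(\bar t))$ and $\Delta=Q_{\mathcal R}(\cdot,\cdot;k)-Q_{\mathcal R'}(\cdot,\cdot;k)$. Then $J$ is well defined,*
$$J=-\frac{\Delta(\bar\mu,\dot\mu)}{\mathsf{SC}^*(\bar\mu)},\qquad\text{and}\qquad 0\le\Delta(\eta,\eta)\le Q_{\mathcal R}(\eta,\eta;k)\quad\text{for all }\eta .$$
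*Moreover, some equilibrium flow at $\bar t$ is supported on $\mathcal R$.*

*Proof.* Let $I$ be the closure of the interval from Definition 2.1 on which $\mathcal R$ is active. At every $t\in I$, all paths of $\mathcal R$ are shortest and some equilibrium flow is supported on $\mathcal R$. At $\bar t$ this follows from continuity and compactness.

For $s,t\in I$ put $z=x(s)-x(t)$, which lies in $\mathcal X^{\mathcal R}_{\mu(s)-\mu(t)}$. Put $\tilde k_e=\int_0^1c_e'(x_e(t)+uz_e)\,du$. Then
$$\sum_{e\in p}\tilde k_ez_e=\lambda_h(s)-\lambda_h(t)\qquad\text{for all }p\in\mathcal R\cap\mathcal P^h .$$
With $\tilde K=\operatorname{diag}(\tilde k_e^{1/2})$, this shows that $\tilde Kz$ is orthogonal to $\tilde KZ_{\mathcal R}$. Hence, for every $\xi$,
$$Q_{\mathcal R}(\xi,\mu(s)-\mu(t);\tilde k)=\Big\langle \tilde K\sum_h\xi_hp^h,\ \tilde Kz\Big\rangle=\langle\xi,\lambda(s)-\lambda(t)\rangle .$$
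Divide by $s-t$ and let $s\to t$. Since $Q_{\mathcal R}$ is continuous in $k$, the function $\lambda$ is $C^1$ on $I$, and
$$\frac{d}{dt}\mathsf{SC}^*(\mu(t))=\langle\mu'(t),\lambda(t)\rangle+Q_{\mathcal R}\big(\mu(t),\mu'(t);c'(x(t))\big).$$

The same formula holds with $\mathcal R'$ on the other side of $\bar t$. Subtracting the two at $\bar t$ gives the expression for $J$, because $\widetilde{\mathsf{SC}}$ is $C^1$. The bounds on $\Delta$ follow from (3.1) and the inclusion $\mathcal X^{\mathcal R}_\eta\subseteq\mathcal X^{\mathcal R'}_\eta$. ∎

Our constructions use the simplest breakpoints, which can be described in terms of shortest paths alone.

**Definition 3.2.** A vector of lengths $\tau\in(0,\infty)^{\mathcal E}$ is *generic* if every $h$ has a unique shortest path $p^h(\tau)$. An *assignment* is a profile $\mathbf p(\tau)=(p^h(\tau))_{h\in\mathcal H}$ with $\tau$ generic. For an assignment $\mathbf p$ put
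$$w(\mathbf p)=\sum_h\bar\mu_h\,p^h,\qquad \dot w(\mathbf p)=\sum_h\dot\mu_h\,p^h .$$

A *switch* from $\mathbf p$ consists of lengths $\tau\in(0,\infty)^{\mathcal E}$, a nonempty set $T\subseteq\mathcal H$ and a *direction* $\delta\ne0$, such that for these lengths:

- each $h\notin T$ has the unique shortest path $p^h$;
- each $h\in T$ has exactly two shortest paths, $p^h$ and $p^h+\delta$.

The switch leads to the profile $\mathbf p'$ in which every $h\in T$ uses $p^h+\delta$.

Both ends of a switch are assignments, as the lengths $\tau\pm\varepsilon\delta$ show. The *opposite* switch leads from $\mathbf p'$ to $\mathbf p$ and has direction $-\delta$. Since no path of $\mathcal P^h$ contains another, $\delta$ has at least one entry $+1$ and at least one entry $-1$.

Generic lengths form a dense open set. Every path occurs in some assignment: make its edges very short and perturb.

**Lemma 3.3.** *Consider a switch $(\tau,T,\delta)$ from $\mathbf p$, and write $w=w(\mathbf p)$ and $\dot w=\dot w(\mathbf p)$. Let the costs be admissible, with $c_e(w_e)=\tau_e$ for all $e$. Put $k_e=c_e'(w_e)$ and*
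$$A=\sum_e\delta_ek_ew_e,\qquad B=\sum_e\delta_ek_e\dot w_e,\qquad S=\sum_e\delta_e^2k_e .$$
*Then $\bar t$ is an expansion if $B<0$ and a contraction if $B>0$. In both cases*
$$J=-\frac{AB}{S\cdot\mathsf{SC}^*(\bar\mu)} .$$

*Proof.* Let $w(t)=\sum_h\mu_h(t)p^h$. Moving a small total mass $y\ge0$ of the OD pairs in $T$ from $p^h$ to $p^h+\delta$ produces the load $w(t)+y\delta$. The cost of $p^h+\delta$ minus the cost of $p^h$ is then
$$g(t,y)=\sum_e\delta_e\,c_e\big(w_e(t)+y\delta_e\big).$$
This function is continuous, and strictly increasing in $y$. Also $g(\bar t,0)=0$ and $\partial_tg(\bar t,0)=B$.

Let $y(t)=0$ if $g(t,0)\ge0$. Otherwise let $y(t)$ be the positive root of $g(t,\cdot)$. For $t$ near $\bar t$ this root exists and tends to $0$, because $g(\bar t,y)>0$ for all small $y>0$. The edge costs at the load $w(t)+y(t)\delta$ are close to $\tau$, so no further path becomes shortest. This load is therefore the equilibrium load.

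Hence the active regime is $\mathcal R=\{p^h:h\in\mathcal H\}$ where $B(t-\bar t)>0$. On the other side it is $\mathcal R'=\mathcal R\cup\{p^h+\delta:h\in T\}$. We have $Z_{\mathcal R}=\{0\}$ and $Z_{\mathcal R'}=\mathbb R\delta$, and $K\delta\ne0$ because $B\ne0$. Thus
$$\Delta(\bar\mu,\dot\mu)=\frac{\langle K\delta,Kw\rangle\,\langle K\delta,K\dot w\rangle}{\|K\delta\|^2}=\frac{AB}{S},$$
and Lemma 3.1 applies. ∎

In the counterexample of Cominetti et al. (2023, Example 4.3) one has $A=90$, $B=-1$ and $S=3$. The slope of $\mathsf{SC}^*$ therefore rises by $30$, in agreement with their values $112$ and $142$.

## 4. Reversed breakpoints

### 4.1. When reversals can occur

**Definition 4.1.** A *splitting* is a partition of $\mathcal E$ into blocks such that
$$(p\cap F)\cup(q\setminus F)\in\mathcal P^h$$
for every block $F$, every $h$, and all $p,q\in\mathcal P^h$. The sets $p\cap F$ with $p\in\mathcal P^h$ are the *traces* of $h$ on $F$.

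Under a splitting, users choose their traces on the different blocks independently. The game is then a product of separate congestion games, one on each block.

**Theorem 4.2.** *Fix a routing structure, a demand function and a point $\bar t$. Let $\phi$ be any admissible cost function with $\phi'>0$ on $(0,\infty)$. The following are equivalent.*

*(a) The demand function is safe at $\bar t$.*

*(b) No costs of the form $a_e+b_e\phi(x)$ with $a_e,b_e>0$ make $\bar t$ a reversed breakpoint.*

*(c) There are numbers $\gamma_e\ge0$ such that $\dot w_e(\mathbf p)=\gamma_e\,w_e(\mathbf p)$ for every edge $e$ and every assignment $\mathbf p$.*

*When (c) holds, the level sets of $e\mapsto\gamma_e$ form a splitting.*

Proportional demand satisfies (c) with constant $\gamma$. When (c) fails, $\phi(x)=x$ gives an affine counterexample and $\phi(x)=x^4$ gives one with standard BPR costs. The choice $\phi(x)=x+x^2$ gives costs with positive second derivative, as in the original conjecture.

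The structures on which the rule holds for all demands are exactly the products of single-commodity games, in the following sense.

**Corollary 4.3.** *Every demand function on a routing structure is safe at every point if and only if there is a splitting such that, on each block, all OD pairs with a path meeting that block have the same family of traces.*

For unconstrained structures we can eliminate the assignments from (c). A *gate* of a pair of vertices $(u,v)$ is a vertex other than $u$ and $v$ that lies on every path from $u$ to $v$. All simple paths of an OD pair $(u,v)$ meet its gates in the same order (see Appendix A). If that order is $u=g_0,g_1,\dots,g_n=v$, we call the pairs $(g_{i-1},g_i)$ the *legs* of the OD pair.

The demand $\nu_\ell$ of a leg $\ell$ is the total demand of the OD pairs that have $\ell$ as a leg. Its growth rate at $\bar t$ is $\dot\nu_\ell/\bar\nu_\ell$. Two legs *overlap* if a simple path of one shares an edge with a simple path of the other.

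**Theorem 4.4.** *On an unconstrained structure, a demand function is safe at $\bar t$ if and only if any two overlapping legs have the same growth rate at $\bar t$. In particular, all demand functions are safe everywhere if and only if no two distinct legs overlap.*

A *2-connected two-way network* is obtained from a 2-connected undirected graph by replacing each edge with two opposite directed edges.

**Corollary 4.5.** *Consider an unconstrained structure on a 2-connected two-way network. Assume that its OD pairs are distinct as ordered pairs of vertices, and that they do not consist of exactly two opposite pairs $(u,v)$ and $(v,u)$. Then a demand function is safe at $\bar t$ if and only if all OD pairs have the same growth rate at $\bar t$. It is safe at every point if and only if $\mu(t)=s(t)\,r$ for a scalar function $s$ and a fixed vector $r$.*

The exception is needed, since two opposite OD pairs on a ring use disjoint sets of directed edges.

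**Remark 4.6.** On an acyclic graph, the criterion of Theorem 4.4 reduces to reachability tests. On general graphs, deciding whether an unconstrained structure has an unsafe demand function is NP-complete, even with two OD pairs.

Legs can be computed in polynomial time, and two paths certify an overlap. For hardness, recall that it is NP-complete to decide whether a directed graph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al., 1980). Add two vertices $a,b$ and the edges $t_1a$, $ab$, $bs_2$ and $s_1t_2$. Each of the OD pairs $(s_1,t_2)$ and $(a,b)$ is its own only leg. They overlap exactly when the disjoint paths exist.

With constrained path sets, OD pairs can share edges and grow at different rates without creating reversals. This is why (c) is stated in terms of loads.

**Example 4.7.** Put three pairs of parallel edges $\{e_i,e_i'\}$ in series, and label a path by the set of indices $i$ at which it uses $e_i$. Three OD pairs, each of demand $\alpha(t)$, may use the sets of size $0$, $1$ and $2$, respectively. For each $i<j$, a further OD pair of demand $\beta(t)$ may use $\{i\}$ and $\{j\}$.

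For generic lengths, number the stages so that $\tau_{e_i}-\tau_{e_i'}$ increases with $i$. The first group chooses $\varnothing,\{1\},\{1,2\}$ and the second chooses $\{1\},\{1\},\{2\}$. Both groups use each edge equally often, so every load is a fixed multiple of $\alpha(t)+\beta(t)$. Condition (c) holds however differently $\alpha$ and $\beta$ grow.

At the other extreme, two OD pairs and an affine demand suffice to reverse every nested breakpoint of a game.

**Example 4.8.** Let $N$ be any single-commodity game with strictly increasing affine costs, and let $\lambda_N(z)$ be its equilibrium cost at demand $z$. This function is piecewise affine, and $N$ has finitely many breakpoints (Cominetti et al., 2024).

We modify Fisk's triangle by placing $N$ between $a$ and $b$. The edge $bc$ has cost $x$, and the edge $ac$ has cost $L+\lambda_N(0)+x$. The pair $(b,c)$ has constant demand $L$, and $(a,c)$ has demand $t>0$. At equilibrium, $N$ carries the flow $z(t)\in(0,t/2]$ determined by
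$$2z+\lambda_N(z)-\lambda_N(0)=t .$$
Thus $z$ is increasing, unbounded and independent of $L$. The breakpoints of the new game correspond to those of $N$ and have the same types. Moreover,
$$\mathsf{SC}^*=t\,(L+\lambda_N(0)+t)+L^2+(L-t)\,z(t),\qquad z'=\frac1{2+\lambda_N'(z)} .$$
At a nested breakpoint of $N$, the slope $\lambda_N'$ is strictly smaller on the side of the larger regime (Cominetti et al., 2023, Theorem 4.4(ii)). So $z'$ is strictly larger on that side. If $L$ exceeds the last breakpoint, all nested breakpoints are reversed.

### 4.2. How large reversals can be

**Theorem 4.9.** *Let $d\ge1$ and $0\le m\le M$ with $M>0$. Suppose that the costs are admissible and satisfy $x\,c_e'(x)\le d\,c_e(x)$ for all $x\geq0$. Suppose that all OD pairs have growth rates in $[m,M]$ at a nested breakpoint $\bar t$. Then*
$$J\le\frac{d\,(M-m)^2}{8\,(M+m)} . \tag{4.1}$$
*For $m<M$, the right-hand side is the supremum of $J$, both over expansions and over contractions. This holds already on one unconstrained structure with four edges and three OD pairs, with affine demand and costs $a_e+b_ex^d$, where $a_e,b_e>0$.*

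*Proof. Upper bound.* We use the notation of Lemma 3.1. Put $\rho=(M+m)/2$ and $\eta=\dot\mu-\rho\bar\mu$, so that $|\eta_h|\le\frac{M-m}2\bar\mu_h$. Since $\Delta$ is positive semidefinite,
$$0\le\Delta(\eta+2\rho\bar\mu,\ \eta+2\rho\bar\mu)=\Delta(\eta,\eta)+4\rho\,\Delta(\bar\mu,\dot\mu).$$
Lemma 3.1 therefore gives $J\cdot\mathsf{SC}^*(\bar\mu)\le Q_{\mathcal R}(\eta,\eta;k)/(4\rho)$.

Take an equilibrium flow at $\bar t$ supported on $\mathcal R$, with load $x$. Multiply the flow of each $h$ by $\eta_h/\bar\mu_h$. The resulting load $z$ lies in $\mathcal X^{\mathcal R}_\eta$ and satisfies $|z_e|\le\frac{M-m}2x_e$. By (3.1),
$$Q_{\mathcal R}(\eta,\eta;k)\le\frac{(M-m)^2}4\sum_ec_e'(x_e)\,x_e^2\le\frac{(M-m)^2}4\,d\;\mathsf{SC}^*(\bar\mu).$$
This proves (4.1).

*Lower bound.* Take the edges $ov_1$, $ov_2$, $v_1s$, $v_2s$ and the OD pairs $(v_1,s)$, $(v_2,s)$, $(o,s)$. Let $0<\varepsilon<1$ and
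$$u=\frac{M-m}{2(M+m)},\qquad \alpha_1=\frac{1-u}2,\qquad \alpha_2=\frac{1+u}2 .$$
Fix $i\in\{1,2\}$, and let $\mathbf p$ route $(o,s)$ through $v_i$. At $\bar t$, the pair $(o,s)$ has demand $\varepsilon$, the pair $(v_i,s)$ has demand $1-\varepsilon$, and the third pair has demand $1$. The pairs that $\mathbf p$ sends over $v_1s$ grow at rate $M$, and the others grow at rate $m$.

The edge $v_js$ has cost $\varepsilon+\alpha_jx^d$. The edge $ov_j$ has cost $a_j+\varepsilon x^d$. We choose $a_1$ and $a_2$ so that, at the load $w(\mathbf p)$, the edges $ov_1$ and $ov_2$ cost $u+\varepsilon$ and $\varepsilon$. Then $a_j\ge\varepsilon-\varepsilon^{d+1}>0$.

Both paths of $(o,s)$ cost $\alpha_2+2\varepsilon$, so we have a switch from $\mathbf p$. For $i=1$, as $\varepsilon\to0$, the quantities of Lemma 3.3 satisfy
$$A\to d(\alpha_2-\alpha_1)=du,\qquad B\to d(m\alpha_2-M\alpha_1)=-\frac{d(M-m)}4,$$
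$$S\to d,\qquad \mathsf{SC}^*(\bar\mu)\to1 .$$
For small $\varepsilon$ the breakpoint is an expansion. Its jump tends to $du(M-m)/4$, which is the right-hand side of (4.1). For $i=2$ the limits of $A$ and $B$ both change sign. We obtain a contraction with the same limiting jump. ∎

**Remark 4.10.** Ordinary kinks are of first order in the growth rate. Take two parallel links with costs $x^d$ and $1+\varepsilon x^d$, and a unit demand growing at rate $M$. Lemma 3.3 gives $J\to-dM$ as $\varepsilon\to0$.

For example, let $d=4$ and let the yearly growth rates lie between 2% and 3%. The yearly growth rate of the PoA can then jump by 12 percentage points in the conjectured direction, but by at most 0.1 in the opposite direction.

## 5. Proof of Theorem 4.2

We first show that the absence of reversals forces a single growth rate on the edges involved in any one switch. The difficulty is to pass from this to (c), since an edge may be emptied by one switch and used again, at a different rate, after several others. The following monotonicity property rules this out.

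**Lemma 5.1.** *Let $u$ map assignments to $\mathbb R^{\mathcal E}$. Suppose that $u$ changes at every switch by a nonnegative multiple of the direction of that switch. Then, for every generic $\tau$ and every assignment $\mathbf q$,*
$$u(\mathbf q)\ne u(\mathbf p(\tau))\quad\Longrightarrow\quad\langle u(\mathbf p(\tau)),\tau\rangle<\langle u(\mathbf q),\tau\rangle . \tag{5.1}$$

*Proof.* Consider the hyperplanes $\delta^\perp$, where $\delta$ ranges over the differences of two distinct paths of one OD pair. These vectors have entries in $\{0,\pm1\}$, so a hyperplane determines $\delta$ up to sign.

The generic $\tau'$ with $\mathbf p(\tau')=\mathbf q$ form a nonempty open set. Choose one that lies on none of the hyperplanes, and such that the open segment from $\tau$ to $\tau'$ never meets two of them at the same point. This excludes only finitely many proper subspaces.

The assignment is constant between consecutive crossings. At a crossing of $\delta^\perp$, any two shortest paths of one OD pair differ by $\pm\delta$, so each OD pair has at most two. Hence either the assignment does not change, or it undergoes a switch. In the latter case its direction $\delta$ has positive inner product with the lengths just before the crossing, and therefore $\langle\delta,\tau\rangle>0$.

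Thus $u(\mathbf q)-u(\mathbf p(\tau))$ is a nonnegative combination of vectors having positive inner product with $\tau$. This gives (5.1). ∎

**Lemma 5.2.** *If the direction of every switch is supported in a single block of a partition of $\mathcal E$, then that partition is a splitting.*

*Proof.* Fix $h$ and a block $F$. Lemma 5.1 applies to $u(\mathbf p)=p^h\cap F$ and to $u(\mathbf p)=p^h\setminus F$. Recall that every path occurs in some assignment. So, for generic $\tau$, the set $p^h(\tau)\cap F$ is the unique shortest of the sets $r\cap F$ with $r\in\mathcal P^h$. The same holds for the complement of $F$.

Let $p=p^h(\tau)$ and $q=p^h(\tau')$ be any two paths of $h$. Take the lengths equal to $\tau$ on $F$ and to $\tau'$ elsewhere, and perturb them slightly to a generic $\sigma$. For $\sigma$, the unique shortest sets on $F$ and on its complement are still $p\cap F$ and $q\setminus F$. Hence $p^h(\sigma)=(p\cap F)\cup(q\setminus F)$, and this set belongs to $\mathcal P^h$. ∎

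The next lemma contains the construction of the reversals. For nonempty $T\subseteq\mathcal H$ put
$$\rho_T=\sum_{h\in T}\dot\mu_h\Big/\sum_{h\in T}\bar\mu_h .$$

**Lemma 5.3.** *Assume condition (b) of Theorem 4.2. Then at both ends of every switch $(\tau,T,\delta)$ we have $\dot w_g=\rho_T\,w_g$ for all edges $g$ with $\delta_g\ne0$.*

*Proof.* Let the switch start from $\mathbf p$, and write $w=w(\mathbf p)$ and $\dot w=\dot w(\mathbf p)$. Take edges $e$ and $f$ with $\delta_e=1$ and $\delta_f=-1$. We claim that
$$\dot w_e\,w_f=\dot w_f\,w_e. \tag{5.2}$$

Suppose not. Since $w_g=0$ implies $\dot w_g=0$, both $w_e$ and $w_f$ are positive. The rates $r_e=\dot w_e/w_e$ and $r_f=\dot w_f/w_f$ differ. Choose $\beta$ slightly above $1$ if $r_e>r_f$, and slightly below $1$ otherwise, so that
$$(1-\beta)(r_e-\beta r_f)<0 .$$
For $\theta>0$ define
$$b_e=\frac{\theta}{w_e\,\phi'(w_e)},\qquad b_f=\frac{\theta\beta}{w_f\,\phi'(w_f)},\qquad b_g=\theta^2\quad(g\ne e,f),$$
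and put $a_g=\tau_g-b_g\phi(w_g)$ for every edge $g$. For small $\theta$ all $a_g$ are positive. The costs $a_g+b_g\phi$ satisfy the hypotheses of Lemma 3.3, with
$$A=\theta(1-\beta)+O(\theta^2),\qquad B=\theta(r_e-\beta r_f)+O(\theta^2).$$
For small $\theta$ we get $AB<0$, so $\bar t$ is a reversed breakpoint. This contradicts (b) and proves (5.2).

Now define the vectors in $\mathbb R^2$
$$s=\sum_{h\in T}(\bar\mu_h,\dot\mu_h),\qquad v_g=\sum_{h\notin T:\ g\in p^h}(\bar\mu_h,\dot\mu_h).$$
Then $(w_e,\dot w_e)=v_e$ and $(w_f,\dot w_f)=v_f+s$, so (5.2) reads $\det(v_e,v_f+s)=0$. Applied to the opposite switch, (5.2) reads $\det(v_f,v_e+s)=0$.

Hence $v_e$ and $v_f$ are both multiples of the nonzero vector $v_e+v_f+s$, and so is $s$. Since $s\neq0$, both are multiples of $s$. Because $\delta$ has entries of both signs, $v_g$ is a multiple of $s$ whenever $\delta_g\ne0$. At either end of the switch, $(w_g,\dot w_g)$ equals $v_g$ or $v_g+s$. The lemma follows. ∎

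*Proof of Theorem 4.2.* Clearly (a) implies (b).

*(b) implies (c).* For $\rho\ge0$, let $w^\rho(\mathbf p)$ be the part of the load that grows at rate $\rho$:
$$w^\rho_e(\mathbf p)=\begin{cases}w_e(\mathbf p)&\text{if }\dot w_e(\mathbf p)=\rho\,w_e(\mathbf p),\\ 0&\text{otherwise.}\end{cases}$$
For $\rho\ne\rho'$, the vectors $w^\rho(\mathbf p)$ and $w^{\rho'}(\mathbf p)$ have disjoint supports.

A switch $(\tau,T,\delta)$ changes nothing outside the support of $\delta$. By Lemma 5.3, it adds $\big(\sum_{h\in T}\bar\mu_h\big)\delta$ to $w^{\rho_T}$ and leaves every other $w^\rho$ unchanged. So every map $w^\rho$ satisfies (5.1).

Suppose that (c) fails. Then there are generic $\tau,\tau'$ and rates $\rho\ne\rho'$ such that the supports of
$$y=w^\rho(\mathbf p(\tau))\qquad\text{and}\qquad z=w^{\rho'}(\mathbf p(\tau'))$$
intersect. After rescaling $\tau$ we may assume $\tau\le\tau'$. Let $Y$ be the support of $y$. Let $\sigma$ equal $\tau$ on $Y$ and $\tau'$ elsewhere, so that $\tau\le\sigma\le\tau'$.

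Let $\mathbf q$ be any assignment. If $w^\rho(\mathbf q)\ne y$, then (5.1) gives
$$\langle y,\sigma\rangle=\langle y,\tau\rangle<\langle w^\rho(\mathbf q),\tau\rangle\le\langle w^\rho(\mathbf q),\sigma\rangle. \tag{5.3}$$
If $w^\rho(\mathbf q)=y$, then $w^{\rho'}(\mathbf q)$ vanishes on $Y$ and so differs from $z$. In this case (5.1) gives
$$\langle z,\sigma\rangle\le\langle z,\tau'\rangle<\langle w^{\rho'}(\mathbf q),\tau'\rangle=\langle w^{\rho'}(\mathbf q),\sigma\rangle. \tag{5.4}$$

There are finitely many assignments. So the strict inequalities between the outer terms of (5.3) and (5.4) persist when $\sigma$ is replaced by a nearby generic $\sigma'$. Now take $\mathbf q=\mathbf p(\sigma')$. Whichever inequality applies contradicts (5.1) at $\sigma'$. This proves (c).

*(c) yields a splitting.* A switch $(\tau,T,\delta)$ adds $\big(\sum_{h\in T}\bar\mu_h\big)\delta$ to $w$ and $\big(\sum_{h\in T}\dot\mu_h\big)\delta$ to $\dot w$. Hence (c) gives
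$$\gamma_e=\rho_T\qquad\text{whenever }\delta_e\ne0 . \tag{5.5}$$
By Lemma 5.2, the level sets of $\gamma$ form a splitting.

*(c) implies (a).* Take admissible costs for which $\bar t$ is a nested breakpoint, and use the notation of Lemma 3.1. Each of $\mathcal R$ and $\mathcal R'$ is the set of all shortest paths for some nonnegative lengths.

Let $p,q\in\mathcal R\cap\mathcal P^h$, and let $F$ be a level set of $\gamma$. Exchanging the traces of $p$ and $q$ on $F$ gives two paths of $\mathcal P^h$ with the same total length. Both are therefore shortest. It follows that the restriction of $p-q$ to $F$ lies in $Z_{\mathcal R}$.

Thus $Z_{\mathcal R}$ and $KZ_{\mathcal R}$ are invariant under the symmetric matrix $\Gamma=\operatorname{diag}(\gamma_e)$, and so $\Pi_{\mathcal R}$ commutes with $\Gamma$. The same holds for $\mathcal R'$. Since $Z_{\mathcal R}\subseteq Z_{\mathcal R'}$, the matrix $P=\Pi_{\mathcal R}-\Pi_{\mathcal R'}$ is an orthogonal projection commuting with $\Gamma$.

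A small positive generic perturbation of the lengths that define $\mathcal R$ gives an assignment whose paths lie in $\mathcal R$. Its loads satisfy $w\in\mathcal X^{\mathcal R}_{\bar\mu}$ and $\Gamma w=\dot w\in\mathcal X^{\mathcal R}_{\dot\mu}$. Therefore
$$\Delta(\bar\mu,\dot\mu)=\langle PKw,K\Gamma w\rangle=\langle PKw,\Gamma PKw\rangle\ge0 ,$$
and $J\le0$ by Lemma 3.1. ∎

**Remark 5.4.** The reversals built in Lemma 5.3 are stable. In the proof of Lemma 3.3, $\bar t$ is a simple root of $g(\cdot,0)$. After any small change of the coefficients $a_e,b_e$, a root persists nearby and is again a switch with $AB<0$. So an unsafe demand function has a reversed breakpoint for a nonempty open set of coefficients.

## Appendix A. Remaining proofs

*Proof of Corollary 4.3.* Suppose that such a splitting exists. Let $T$ be the set of OD pairs with a path meeting a block $F$. In any assignment, all members of $T$ use the same trace on $F$, namely the unique shortest one. So (c) holds with $\gamma_e=\rho_T$ on $F$, or with $\gamma_e=0$ if $T$ is empty.

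Conversely, suppose that every demand function is safe. Let $H(e)$ be the set of OD pairs having a path through $e$, and let $h\in H(e)$. Apply (c) to a demand in which only $\mu_h$ grows. Some assignment sends $h$ through $e$, so $\gamma_e>0$. Hence $h$ uses $e$ in every assignment in which $e$ is used at all.

It follows that, in every assignment, the set of users of $e$ is either empty or $H(e)$. At a switch $(\tau,T,\delta)$ with $\delta_e\ne0$, this set changes by exactly $T$, so $H(e)=T$. By Lemma 5.2, grouping the edges by the value of $H(e)$ gives a splitting.

On each block, all OD pairs that meet it use the same trace in every assignment. Since every path occurs in some assignment, they have the same family of traces. ∎

*Proof of Theorem 4.4.* We first justify the decomposition into legs. Let $g$ be a gate of $(u,v)$. A simple path from $u$ to $g$ and a simple path from $g$ to $v$ share only the vertex $g$, since another common vertex would give a walk from $u$ to $v$ avoiding $g$. So the simple paths from $u$ to $v$ are exactly the concatenations of two such paths. The other gates of $(u,v)$ are those of $(u,g)$ and those of $(g,v)$.

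By induction, the gates are met in a fixed order and legs have no gates. The paths of an OD pair are exactly the concatenations of one simple path for each leg, and distinct legs of one OD pair do not overlap.

For generic lengths, each leg $\ell$ therefore has a unique shortest path $p_\ell$, and
$$w=\sum_\ell\bar\nu_\ell\,p_\ell,\qquad \dot w=\sum_\ell\dot\nu_\ell\,p_\ell . \tag{A.1}$$
If overlapping legs have equal growth rates, let $\gamma_e$ be the common rate of the legs that can use $e$, or $0$ if there is none. Then (A.1) gives (c).

Conversely, assume (c). It suffices to prove that $\gamma_e=\dot\nu_\ell/\bar\nu_\ell$ for every edge $e$ on a simple path of a leg $\ell=(u,v)$.

*Case 1: $\ell$ has at least two simple paths.* Then it has two distinct paths $p,q$ with no common inner vertex. This is clear if there is an edge from $u$ to $v$. Otherwise it follows from Menger's theorem, because $\ell$ has no gate.

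Give length $1/|p|$ to the edges of $p$, length $1/|q|$ to those of $q$, and length $2$ to all others. Then add a surcharge $C>2|\mathcal E|$ for entering $u$, and the same surcharge for leaving $v$. The shortest paths of $\ell$ are exactly $p$ and $q$.

We claim that no shortest path of another leg $\ell'=(u',v')$ visits $u$ and later $v$. Such a path pays a surcharge at $u$ if $u\ne u'$, and one at $v$ if $v\ne v'$. At least one of these holds. If $u\ne u'$, then $u$ is an inner vertex of the path. Since $\ell'$ has no gate, some other path of $\ell'$ avoids $u$. That path pays fewer surcharges and is strictly shorter. The case $v\ne v'$ is symmetric.

Put $\delta=q-p$. Perturb the lengths slightly within $\delta^\perp$ so that they lie on no other hyperplane from the proof of Lemma 5.1. The two properties just established persist. If a leg now has two shortest paths, they differ by $\pm\delta$, so one of them contains $p$. By the claim, that leg is $\ell$.

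We have obtained a switch with direction $\delta$ whose set $T$ consists of the OD pairs having $\ell$ as a leg. By (5.5), the level set $F=\{e:\gamma_e=\dot\nu_\ell/\bar\nu_\ell\}$ contains $p$.

Let $r$ be any simple path of $\ell$. Complete $p$ and $r$ by the same edges $p_0$ to paths of some $h\in T$. Since $F$ is a block of a splitting, $p_0\cup p\cup(r\setminus F)$ belongs to $\mathcal P^h$. It contains the path $p_0\cup p$, so it equals that path. As $r\cap p_0=\varnothing$ and $p\subseteq F$, we conclude that $r\subseteq F$.

*Case 2: $\ell$ has one simple path.* Having no gate, this path is a single edge $e$. Every other leg that can use $e$ falls under Case 1, and so has growth rate $\gamma_e$. Substituting (A.1) into $\dot w_e=\gamma_ew_e$ leaves $\dot\nu_\ell=\gamma_e\bar\nu_\ell$.

This proves the first assertion. For the second, suppose that two distinct legs $\ell$ and $\ell'$ overlap, and let $h$ have $\ell$ as a leg. Then $\ell'$ is not a leg of $h$. A demand in which only $\mu_h$ grows gives the two legs different rates, so it is unsafe. The converse follows from the first assertion. ∎

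*Proof of Corollary 4.5.* Deleting one vertex leaves the graph connected, so every OD pair is its own only leg. Take two OD pairs $(u,v)$ and $(u',v')$ with $v'\ne u$.

Some simple path from $u'$ to $v'$ passes through $u$. This is trivial if $u=u'$. Otherwise Menger's theorem joins $u$ to $u'$ and to $v'$ by two paths that share only $u$. The resulting path leaves $u$ by some edge. Since the graph minus $u$ is connected, that edge also begins a simple path from $u$ to $v$. Hence the two pairs overlap.

By symmetry, two OD pairs overlap unless they are opposite. Two opposite pairs both overlap any third pair. Theorem 4.4 now gives the first assertion. Finally, all growth rates agree throughout an interval exactly when all ratios $\mu_h/\mu_{h'}$ are constant on it. ∎

## Appendix B. List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal E,\ \mathcal H,\ \mathcal P^h$ | edges, OD pairs, paths allowed to $h$ |
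| $\bar\mu,\ \dot\mu$ | demand and its derivative at $\bar t$ |
| $x,\ \lambda$ | equilibrium loads and OD costs |
| $\mathsf{SC}^*,\ \widetilde{\mathsf{SC}}$ | equilibrium and minimum social cost |
| $\mathcal R,\ \mathcal R'$ | smaller and larger regime at a nested breakpoint |
| $J$ | jump, Definition 2.2 |
| $Q_{\mathcal R},\ \Delta$ | bilinear forms of Section 3 |
| $\mathbf p,\ w,\ \dot w$ | assignment, its load, and the derivative of its load |
| $(\tau,T,\delta)$ | lengths, tied OD pairs and direction of a switch |
| $\gamma_e,\ \rho_T$ | growth rate of an edge and of a set of OD pairs |
| $\nu_\ell$ | demand of the leg $\ell$ |
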